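# Self-Organized Avalanche Exponents in Slowly Driven, Fully Connected Neuronal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive firing thresholds have been proposed as a way for a neuronal network to cancel its input and recover the mean-field avalanche exponents $\tau=3/2$ and $\tau_d=2$. We ask how exact this cancellation is. We study the model of Menesse, Marin, Girardi-Schappo and Kinouchi on the complete graph of $N$ neurons, with no leak, fixed gain and a critical synaptic baseline, in the limit of infinitely slow threshold recovery. Let each spike raise the neuron's threshold by a fraction $u=N^{-1-\alpha+o(1)}$, with $Nu\to0$. We prove that, for $\alpha<1/2$, the thresholds overcompensate the input by $1/2-\alpha$ spikes per time step in the whole network. Although this residual field vanishes as $1/N$, it changes the exponents to $\tau=2-\alpha$ and $\tau_d=3-2\alpha$. The mean-field values are recovered exactly when $\alpha\ge1/2$. The size–duration exponent equals 2 in every case.

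## Highlights

For the slowly driven, fully connected, leak-free network with fixed gain and critical baseline:

- Local threshold adaptation selects the avalanche exponents, and $\tau$ can take any value in $[3/2,2]$;
- The effective field tends to zero and the size–duration law holds even when the exponents are anomalous;
- The results are proved for the full stochastic network, with one threshold per neuron and with synaptic depression.

## I. Introduction

Theories of self-organized criticality [1,2] usually explain how a control parameter reaches its critical value. The exponents are then read from the underlying static model. In solvable mean-field examples, that model is a critical branching process [3,4], with size and duration exponents $\tau=3/2$ and $\tau_d=2$. The same values were reported for neuronal avalanches [5].

Neuronal networks also receive input, which acts as an external field. To remove it, Refs. [6,7] combined synaptic depression [8] with adaptive firing thresholds. Menesse et al. [7] showed in a mean-field approximation that the effective field $h$ tends to zero as threshold recovery becomes slow. Their simulations on sparse graphs approach the branching exponents. Girardi-Schappo, Maler and Longtin [9] reported a similar trend on the complete graph. In these works, the theory replaces the individual thresholds by their average.

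However, a field of order $1/N$ adds or removes a finite number of spikes per time step, and such a perturbation is known to change avalanche exponents. Di Santo et al. [10] derived this for positive fields. For negative fields, it is familiar from branching processes with emigration [11,12]. There the field is prescribed, whereas in a homeostatic network it is an outcome of the dynamics. This raises a question that, to our knowledge, has not been considered: *which value of $Nh$ do adaptive thresholds select?*

Here, we answer it for the slowly driven, fully connected network with no leak, fixed gain and a critical synaptic baseline. The answer is set by the spread of the thresholds, which averaging discards. Our estimates for a single avalanche use Lamperti's test-function method [13]. The new part is the control of the $N$ thresholds over long sequences of avalanches.

## II. The model and its slow-drive limit

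We take the model of Ref. [7] with $K=N-1$ inputs per neuron, leakage $\mu=0$, baseline $A=1$, constant gain $\Gamma>0$ and constant input $I>0$. With $X_i(t)\in\{0,1\}$ indicating a spike,

$$V_i(t+1)=(1-X_i(t))\Big[I+\frac1K\sum_{j\ne i}W_{ij}(t)X_j(t)\Big],\tag{1}$$

$$W_{ij}(t+1)=W_{ij}(t)+\frac{1/\Gamma-W_{ij}(t)}{\tau_W}-U_WW_{ij}(t)X_j(t),\tag{2}$$

$$\theta_i(t+1)=\theta_i(t)\big[1-1/\tau_\theta+uX_i(t)\big].\tag{3}$$

Neurons fire independently, with probability $\min\{1,\Gamma(V_i-\theta_i)_+\}$. We fix $\tau_W\ge1$ and $0\le U_W\le1$. In the notation of Ref. [7], $\tau_\theta=a\tau_W$ and $u=bU_W$. Brackets denote averages over neurons, and the effective field is $h=I-\langle\theta\rangle$.

Put $\Omega=K\Gamma I$ and

$$y_i=\Omega\log\frac{\theta_i}{I},\qquad x_i=K\Gamma(\theta_i-I)=\Omega(e^{y_i/\Omega}-1),\qquad \kappa=\Omega\log(1+u).$$

Thus $x_i$ is the excess threshold in units of one presynaptic spike. Writing $\wedge$ for the minimum, we have, for $y_i\ge0$ and $0\le z\le N$,

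$$y_i\le x_i,\qquad x_i\wedge z\le(1+Cz/N)(y_i\wedge z).\tag{4}$$

We start from silence, with all $\theta_i>I$, and let $\tau_\theta\to\infty$ at fixed $N$ and $u$. During silence, all thresholds shrink by a common factor. After the lowest crosses $I$, that neuron fires within $O(\tau_\theta^{1/2})$ steps, while the thresholds move by $O(\tau_\theta^{-1/2})$. If no initial ratio $\theta_i/\theta_j$, $i\ne j$, is an integer power of $1+u$, there are no ties and the silent periods last of order $\tau_\theta$ steps. Synapses then recover fully between avalanches, and threshold decay within an avalanche vanishes.

Any finite sequence of avalanches therefore converges in law to that of the following chain, to which all our results refer.

1. The state is $y\in[0,\infty)^N$ with $\min_i y_i=0$. A seed $o$ with $y_o=0$ fires at $t=0$, and all $W_{ij}(0)=1/\Gamma$. Ties may be broken arbitrarily.
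2. Equations (1)–(3) run with $1/\tau_\theta=0$ until silence. Each spike of neuron $i$ adds $\kappa$ to $y_i$.
3. If neuron $i$ fired $n_i$ times, the next state is $y+\kappa n$, shifted so that its minimum is zero.

We write $P,E$ for one avalanche started from $y$, and $\mathcal F_t$ for its history. The symbol $y_i$ denotes the initial value, while $y_i(t)$ and $x_i(t)$ include the spikes up to time $t$. Sums over $t$ run over the active steps. Table I lists the other variables.

**Table I.** Variables describing one avalanche.

| Variable | Symbol |
|---|---|
| Activity | $Z_t=\sum_iX_i(t)$ |
| Partial and total size | $S_t=\sum_{s\le t}Z_s$, $\;S=\sum_tZ_t$ |
| Duration and peak | $D=\min\{t:Z_t=0\}$, $\;Z^*=\max_tZ_t$ |
| Passage time | $T_R=\inf\{t:Z_t\ge R\}$ |
| Mean size and peak tail | $\chi=ES$, $\;q(R)=P(Z^*\ge R)$ |
| Truncated mean threshold | $g(L)=\langle y\wedge L\rangle$ |

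The weight $w_j=\Gamma W_{ij}\in[0,1]$ does not depend on $i$. The input lost to depression is $J_t=\sum_j(1-w_j(t))X_j(t)$. Neuron $i$ fires at time $t+1$ with probability

$$\Phi_i(t)=(1-X_i(t))\,\frac{(Z_t-J_t-x_i(t))_+}{K}\le \frac{Z_t}{K}.$$

Its *loss* $l_i(t)=Z_t-K\Phi_i(t)$ equals $Z_t$ if $X_i(t)=1$, and always satisfies

$$y_i\wedge Z_t\le l_i(t)\le Z_tX_i(t)+J_t+x_i(t)\wedge Z_t.\tag{5}$$

Hence the expected decrease of activity is

$$d_t:=Z_t-E[Z_{t+1}|\mathcal F_t]=\frac{\sum_il_i(t)-Z_t}{K}\ge\max\Big\{\frac{Z_t(Z_t-1)}K,\ g(Z_t)-\frac{Z_t}K\Big\}.\tag{6}$$

Finally, let $H_i=\frac NKE\sum_tl_i(t)$. Summing $\Phi_i(t)$ over time, and then over neurons, gives two exact identities:

$$En_i=1_{i=o}+\frac\chi K-\frac{H_i}N,\qquad\langle H\rangle=1+\frac\chi K.\tag{7}$$

## III. Analytical results

Let $v(y)=\langle y^2\rangle-\langle y\rangle^2$, and let $v_0$ be its initial value. We write $\mathbb P,\mathbb E$ for an avalanche chosen uniformly among the first $M$, together with the state at its onset. This is the law sampled by an avalanche histogram.

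**Theorem.** *Consider the slowly driven chain of Sec. II. Let $N\to\infty$ with $Nu\to0$ and $u=N^{-1-\alpha+o(1)}$, where $0\le\alpha<\infty$. Take any initial states, and any $M=M_N$ such that $M\kappa/[N(1+v_0)]\to\infty$. Put*

$$\gamma_*=(1/2-\alpha)_+,\qquad \tau=3/2+\gamma_*,\qquad\tau_d=2+2\gamma_*.$$

*(i) At avalanche onset, $N\Gamma h\to-\gamma_*$ in probability.*

*(ii) Fix $\varepsilon>0$. If $s,t\to\infty$ with $s\le N^{1-\varepsilon}$ and $t\le N^{1/2-\varepsilon}$, then*

$$\mathbb P(S>s)=s^{1-\tau+o(1)},\qquad\mathbb P(D>t)=t^{1-\tau_d+o(1)}.$$

*Conditionally on $D>t$, $\log S/\log D\to2$ in probability.*

*(iii) There are constants $c,C>0$ such that, for large $N$, $\mathbb P(S>s)\le Ce^{-cs/N}$ for all $s$. If $\alpha<1/2$, then also $c\le\kappa\,\mathbb ES\le C$.*

The heuristic picture is as follows. Random spike counts spread the thresholds, increasing $v$ by about $\kappa^2\chi/N$ per avalanche. Low-threshold neurons fire more often, which decreases $v$ by an amount of order $\kappa/N$. Balance requires $\chi\approx1/\kappa\approx N^\alpha$. Since the lowest threshold is pinned at $I$, any spread makes $\langle y\rangle$ positive. By Eq. (6), this acts as emigration, and it gives $\chi\approx N^{1/2-\langle y\rangle}$. Comparing the two expressions yields $\langle y\rangle\approx\gamma_*$.

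For the proof, Lemmas 1–3 describe one avalanche from an arbitrary state, and Lemmas 4–5 determine which states are visited. Constants $c,C>0$ depend only on $\Gamma,I,\tau_W,U_W$ and on any indicated subscripts. Throughout, $N$ is large in terms of the fixed auxiliary parameters, uniformly in $y$. Note that $\kappa=N^{-\alpha+o(1)}\to0$.

**Lemma 1 (general bounds).**

*(a) For $1\le R\le\sqrt N$, the expected number of remaining steps with $1\le Z\le R$, given any history, is at most $CR$. The probability of staying in $[1,R]$ for $k$ more steps is at most $Ce^{-ck/R}$.*

*(b) We have $\chi\le C\sqrt N$, $R^2q(R)\le2\chi$, and*

$$E\sum_tZ_t^2\le C\sqrt N\chi,\quad E\sum_tJ_t\le\frac{C\chi}{\sqrt N},\quad E[Se^{cS/N}]\le C\chi,\quad En_i^2\le C\Big(1_{i=o}+\frac\chi N\Big).$$

*(c) Let $1\le r\le\sqrt N$ and $0<\delta<1$. Outside an event of probability at most $Ce^{-cr^\delta}$,*

$$Z^*\ge r^{1+\delta}\ \Rightarrow\ D>r,\ S>r^2;\qquad\quad Z^*<r^{1-\delta}\ \Rightarrow\ D\le r,\ S\le r^2.$$

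*Proof.* (a) For $0<\xi\le1$, the process $e^{-\xi Z_t}$ is a submartingale, by Eq. (6) and Jensen's inequality. Put $\xi'=1-e^{-\xi}\le\xi-\xi^2/3$. If $1\le Z_t=z\le\sqrt N$, at most $K$ neurons can fire next, so

$$E[e^{-\xi Z_{t+1}}|\mathcal F_t]\ge(1-z\xi'/K)^K\ge e^{-z\xi'-z^2\xi^2/K}\ge e^{-\xi z}(1+z\xi^2/4).$$

Take $\xi=1/R$ and sum the increments. From any time $t$,

$$E\Big[\sum_{s\ge t}Z_s1_{Z_s\le R}\Big|\mathcal F_t\Big]\le4eR\,(Z_t\wedge R).\tag{8}$$

The expected time spent in $(R/2,R]$ is thus at most $8eR$. Summing over dyadic scales gives the first claim. Iterating Markov's inequality gives the second.

(b) Let $S^t=\sum_{s\ge t}Z_s$. Equation (6) gives $E[\sum_{s\ge t}Z_s(Z_s-1)|\mathcal F_t]\le KZ_t$. Together with Eq. (8) at $R=\sqrt N$, this yields

$$E[S^t|\mathcal F_t]\le C\sqrt NZ_t,\qquad E\Big[\sum_{s\ge t}Z_s^2\Big|\mathcal F_t\Big]\le CNZ_t.\tag{9}$$

In particular, $\chi\le C\sqrt N$. Next, $E[Z_{t+1}^2|\mathcal F_t]\le Z_t^2-Z_td_t+Z_t$. Stopping at $T_R$ gives $R^2q(R)\le1+\chi\le2\chi$. Summing to extinction and using Eq. (6) gives $E\sum Z_t^3\le CN\chi$. The bound on $E\sum Z_t^2$ follows from $z^2\le\sqrt Nz+z^3/\sqrt N$.

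Since $(S^t)^{k+1}\le(k+1)\sum_{s\ge t}Z_s(S^s)^k$, Eq. (9) and induction give

$$E[(S^t)^k|\mathcal F_t]\le k!\,C^kN^{k-1/2}Z_t .$$

Using $E\sum Z_t^2\le C\sqrt N\chi$ in the last induction step gives $ES^{k+1}\le(k+1)!\,C^{k+1}N^k\chi$. This proves the exponential moment bound.

By conditional independence, for $0\le k\le2$,

$$E[X_i(t+1)Z_{t+1}^k|\mathcal F_t]\le \Phi_i(t)\,E[(1+Z_{t+1})^k|\mathcal F_t]\le CZ_t^{k+1}/N.\tag{10}$$

By Eq. (9), neuron $i$ fires on average at most $CZ_t/\sqrt N$ times after time $t$. So $En_i^2\le CE\sum_tX_i(t)(1+Z_t/\sqrt N)$, and Eq. (10) gives the stated bound.

Finally, Eq. (2) implies $1-w_j(t+1)\le\sum_{s\le t}\varrho^{t-s}X_j(s)$, where $\varrho=1-1/\tau_W$. Hence

$$E[J_{t+1}Z_{t+1}^k|\mathcal F_t]\le\frac CNZ_t^{k+1}\sum_{s\le t}\varrho^{t-s}Z_s.\tag{11}$$

Taking $k=0$ and using $2Z_tZ_s\le Z_t^2+Z_s^2$ gives $E\sum J_t\le CN^{-1}E\sum Z_t^2$.

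(c) The second implication follows from (a) and $S\le Z^*D$. If the first fails, put $R=r^{1+\delta}$. Then $T_R<\infty$ and $\sum_{t<T_R}Z_t\le rR$. For $0<\xi\le1$, the process $\exp(\xi Z_t-\xi^2\sum_{s<t}Z_s)$ is a supermartingale, because $e^\xi-1\le\xi+\xi^2$. With $\xi=1/(2r)$, the failure probability is at most $e^{1-R/(4r)}$. ∎

We also need a one-step expansion. Let $1\le z\le\sqrt N$. Let $Z'$ be a sum of $N$ independent Bernoulli variables with parameters at most $z/K$ and total mean $z-d$, where $0\le d\le1$. Then $E(Z'-z)^2=z+O(1)$ and $E|Z'-z|^3=O(z^{3/2})$. Uniformly for $3/4\le p\le5/2$, Taylor's formula gives

$$EZ'^p-z^p=pz^{p-1}\Big(\frac{p-1}2-d\Big)+O(z^{p-3/2}).\tag{12}$$

Raising the Bernoulli parameters increases $EZ'^p$. Thus Eq. (12) is an upper bound for $Z'=Z_{t+1}$ with any $0\le d\le d_t\wedge1$.

**Lemma 2 (upper bounds).** *Let $0\le\gamma\le1/2$ and $0<\eta\le1/4$.*

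*(a) If $g(L)\ge\gamma+\eta$, then $\chi\le C_{\eta,L}N^{1/2-\gamma}$.*

*(b) If $\langle y\rangle\ge\gamma+\eta$, then $R^{1+2\gamma}q(R)\le C_\eta(1+\langle Hy\rangle)$ for $1\le R\le\sqrt N$.*

*Proof.* Use Eq. (12) with $p=1+2\gamma$ and $d=d_t\wedge(\gamma+\eta)$, and bound $d_t$ by Eq. (6). The error terms are at most $\frac\eta2z^{2\gamma}$ once $z$ exceeds a constant depending on $\eta$. Lemma 1(a) bounds the expected number of the other steps. Stopping at $T=T_R\wedge D$ gives

$$EZ_T^{1+2\gamma}+\frac\eta2E\sum_{t<T}Z_t^{2\gamma}\le C_\eta+3E\sum_tZ_t^{2\gamma}\big(\gamma+\eta-g(Z_t)\big)_+ .$$

In case (a), only steps with $Z_t<L$ contribute to the last sum, so the right side is at most $C_{\eta,L}$. Take $R=\sqrt N$. By Eq. (9),

$$\chi\le R^{1-2\gamma}E\sum_{t<T}Z_t^{2\gamma}+C\sqrt NR^{-2\gamma}EZ_T^{1+2\gamma}\le C_{\eta,L}N^{1/2-\gamma}.$$

In case (b), $z^{2\gamma}(\gamma+\eta-g(z))_+\le z\langle y1_{y>z}\rangle\le\langle y\,(y\wedge z)\rangle$. By Eq. (5), the expectation of the last sum is at most $\langle Hy\rangle$. ∎

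**Lemma 3 (lower bounds).**

*(a) Let $0<2\eta\le\gamma\le3/4$ and $1\le r\le R\le N^{1/2-\eta}$. If $g(R)\le\gamma-2\eta$, then*

$$R^{1+2\gamma}q(R)\ge c,\qquad r^{1+2\gamma}q(r)\le C_\eta R^{1+2\gamma}q(R).$$

*(b) Let $L$ be a sufficiently large constant. If $g(L)\le1/2+1/\log L$, then $H_i\ge c\log L$ whenever $y_i\ge L$.*

*Proof.* (a) Let $\zeta=T_R\wedge D\wedge\lfloor N/R\rfloor$. For $t<\zeta$ we have $S_t\le N$, so Eqs. (4)–(6) give

$$d_t\le\frac NK\Big[\frac{R^2}N+J_t+\Big(1+\frac{CR}N\Big)(g(R)+\kappa)\Big]\le\gamma-\eta+2J_t.$$

Put $p=1+2\gamma$ and $f(z)=(z^p-z^{p-1/4})_+$, which is convex. Above an absolute constant $z_0$, we have $\frac12z^{2\gamma}\le f'(z)\le3z^{2\gamma}$. Suppose $Z_t=z\ge z_0$. If $d_t\le1$, Eq. (12) shows that the expected increment of $f(Z_t)$ is

$$f'(z)(\gamma-d_t)+\tfrac18(p-\tfrac14)z^{p-5/4}+O(z^{p-3/2})\ \ge\ f'(z)(\eta-2J_t),$$

after enlarging $z_0$. If $d_t>1$, then $J_t>1/8$ and $d_t\le8J_t$, and Jensen's inequality bounds the increment below by $-8J_tf'(z)$. So for all $t<\zeta$,

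$$E[f(Z_{t+1})|\mathcal F_t]-f(Z_t)\ge Z_t^{2\gamma}(\eta/2-CJ_t)-C1_{Z_t<z_0}.$$

Sum this from $t_0\in\{0,1\}$, noting that $J_0=J_1=0$. By Eq. (11), the terms containing $J_t$ cost at most $(CR^2/N)E\sum_{t_0\le t<\zeta} Z_t^{2\gamma}$, and $R^2/N\to0$. The indicator terms cost at most $C$, by Lemma 1(a).

At time $\zeta$ there are two exceptional cases. The event $\zeta<T_R\wedge D$ has probability at most $Ce^{-cN^{2\eta}}$. An overshoot $Z_\zeta>2R$ contributes at most $CRe^{-cR}$ to $Ef(Z_\zeta)$, by Chernoff's bound and Lemma 1(a). Therefore, on $\{t_0<\zeta\}$,

$$f(Z_{t_0})+\frac\eta4E\Big[\sum_{t_0\le t<\zeta}Z_t^{2\gamma}\Big|\mathcal F_{t_0}\Big]\le8R^pP(Z^*\ge R|\mathcal F_{t_0})+C_0,\tag{13}$$

with $C_0$ independent of $\gamma$ and $\eta$.

Fix an integer $z_1$ with $z_1-z_1^{3/4}\ge C_0+1$, so that $f(z_1)\ge C_0+1$. Since $EZ_1\in[1/4,1]$ and $\Phi_i(0)\le1/K$, Poisson approximation gives $P(Z_1=z_1)\ge c$. This proves the first claim if $R\le z_1$. Otherwise, apply Eq. (13) with $t_0=1$ on $\{Z_1=z_1\}$.

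For the second claim, Eq. (12) with $d=0$ gives $r^pP(T_r\le\zeta)\le1+CE\sum_{t<\zeta}Z_t^{2\gamma}$. Also, $q(r)-P(T_r\le\zeta)\le Ce^{-cN^{2\eta}}$. Now use Eq. (13) with $t_0=0$ and the first claim.

(b) Apply (a) with $\eta=1/\log L$ and $\gamma=1/2+3\eta$. This gives $q(R)\ge cR^{-2}$ for $R\le L$. Since $E[Z_{t+1}^3|\mathcal F_t]\le Z_t^3+4Z_t^2$,

$$cR\le R^3q(R)\le1+4E\sum_tZ_t^21_{Z_t<R}.$$

Divide by $R$ and sum over $R=2^k\le L$. By Eq. (5), $c\log L\le2+8E\sum_tZ_t1_{Z_t<L}\le2+8H_i$. ∎

We now follow the thresholds over many avalanches. We use functions of $y$ that are invariant under a common shift, so that the silent periods do not change them. The symbol $\Delta$ denotes the change from $y$ to $y+\kappa n$. Put $\Lambda=M\kappa/N$, so that $\Lambda/(1+v_0)\to\infty$.

**Lemma 4 (balance).** *We have $\kappa\,\mathbb E\chi\le C$ and $\mathbb E\langle Hy\rangle\le C\kappa\,\mathbb E\chi+o(1)$.*

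*Proof.* First, $\Delta v\le2\kappa\langle(y-\langle y\rangle)n\rangle+\kappa^2\langle n^2\rangle$. Equation (7), the fact that $y_o=0$, and Lemma 1(b) give

$$\frac N\kappa E\Delta v\le-2\langle Hy\rangle+\frac{2\chi}{K}\langle y\rangle+C\kappa\chi .$$

Since $H_i\ge y_i\wedge1$, we have $\langle y\rangle\le1+\langle Hy\rangle$. Put $\sigma=\kappa\mathbb E\chi$, and let $\bar v_M$ be the expected value of $v$ after $M$ avalanches. Summing over the avalanches gives

$$\bar v_M+\Lambda\,\mathbb E\langle Hy\rangle\le v_0+C\Lambda(\sigma+N^{-1/2}).\tag{14}$$

This proves the second claim.

For the first, consider

$$\Psi(y)=N^{-2}\sum_{i,j}\sqrt{1+(y_i-y_j)^2}.$$

It is convex, with $|\partial_i\Psi|\le2/N$ and $\sum_i\partial_i\Psi=0$. We claim that, in every state,

$$\frac N\kappa E\Delta\Psi\ge c\kappa\chi-C.\tag{15}$$

The seed changes $\Psi$ by at least $-2\kappa/N$. At each later step, the linear term of the increment has conditional mean $-\frac\kappa K\sum_il_i(t)\,\partial_i\Psi(y(t))$. These terms total at least $-2\kappa\langle H\rangle/N$ in expectation, and the remainders are nonnegative. If fewer than half of the neurons have $y_i\le2$, then $g(2)\ge1$. Lemma 2(a) then gives $\chi\le C$, and Eq. (15) follows.

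Otherwise, while $S_t\le N/4$, at least $N/4$ neurons with $y_i\le2$ have not yet fired. For these neurons,

$$(Z_t-J_t-3)_+/K\le\Phi_i(t)\le1/2.$$

A pair of them contributes at least $c\kappa^2/N^2$ to the remainder when exactly one fires. So the conditional mean of the remainder is at least $c\kappa^2(Z_t-J_t-3)_+/N$.

Let $S'=\sum_tZ_t1_{S_t\le N/4}$. We have $(Z_t-J_t-3)_+\ge Z_t/2-J_t-3\cdot1_{Z_t\le6}$. By Lemma 1, the expected remainders therefore total at least $c\kappa^2(ES'-C)/N$.

The exponential moment bound gives a constant $k\ge1$ with $E[S;S>kN]\le\chi/2$. Hence

$$\chi\le8k\,E[S\wedge(N/4)]\le8k\Big(1+E\sum_tZ_{t+1}1_{S_t\le N/4}\Big)\le8k(1+ES'),$$

which proves Eq. (15).

Sum Eq. (15) over the $M$ avalanches, and use $\Psi\le\sqrt{1+2v}$ with Eq. (14). We obtain $\Lambda(c\sigma-C)\le C\sqrt{\Lambda(1+\sigma)}$. Thus $\sigma\le C$. ∎

**Lemma 5 (limit on overcompensation).** *For fixed $L\ge4$ and $0<\eta\le1/4$,*

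$$\limsup_{N\to\infty}\mathbb P\big(g(L)\ge\gamma_*+2\eta\big)\le C/L.$$

*Proof.* We measure the thresholds from a smooth version of their minimum. For a large constant $\lambda\ge1$, define

$$\Pi=\langle e^{-\lambda y}\rangle,\qquad m=-\lambda^{-1}\log\Pi,\qquad G=\langle(y-m)\wedge L\rangle.$$

Then $G$ is shift invariant, and $g(L)-m\le G\le g(L)$. Let

$$B=\{i:y_i\le m+L\},\qquad \pi=|B|/N,\qquad \omega=\pi/\Pi.$$

Since $\Pi\le\pi+\Pi e^{-\lambda L}$, we have $\omega\ge1/2$.

With the probability weights $\nu_i=e^{-\lambda y_i}/(N\Pi)$, we have $\Delta m=-\lambda^{-1}\log\sum_i\nu_ie^{-\lambda\kappa n_i}\ge0$. Consequently,

$$\kappa\sum_i\nu_in_i-\frac{\lambda\kappa^2}2\sum_i\nu_in_i^2\le\Delta m\le\kappa\sum_i\nu_in_i.$$

By concavity of $s\mapsto s\wedge L$, we have $\Delta G\le Y:=\kappa\langle n1_B\rangle-\pi\Delta m$. Equation (7) and Lemma 1(b) give

$$\sum_{i\in B}En_i\le\frac{\pi N\chi}K+\langle H1_{B^c}\rangle\le\frac{\pi N\chi}K+\frac{\langle Hy\rangle}L,$$

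$$\frac N\kappa\,\pi E\Delta m\ge\frac{\pi N\chi}K+\omega\big(1-\langle He^{-\lambda y}\rangle\big)-C\lambda\kappa(\omega+\chi).$$

The large terms $\pi N\chi/K$ cancel in $EY$.

Define

$$F(s)=\int_{-\infty}^s\min\{1,e^{\lambda(s'-\gamma_*-2\eta)}\}\,ds'.$$

Then $0\le F(G)\le L+1$. Because $F$ is increasing and $\log F'$ is $\lambda$-Lipschitz,

$$\Delta F(G)\le F'(G)\frac{e^{\lambda Y}-1}\lambda\le F'(G)\Big[Y+\frac\lambda2Y^2e^{\lambda Y_+}\Big].$$

Moreover,

$$Y^2e^{\lambda Y_+}\le(\pi\Delta m)^2+(\kappa S/N)^2e^{\lambda\kappa S/N}.$$

By Lemma 1(b), the right side has expectation at most $C\kappa^2(\omega+\chi)/N$. Altogether,

$$\frac N\kappa E\Delta F(G)\le\frac{\langle Hy\rangle}L+F'(G)\,\Xi,\qquad \Xi=-\omega\big(1-\langle He^{-\lambda y}\rangle\big)+C\lambda\kappa(\omega+\chi).\tag{16}$$

*Suppose first that $g(L)\ge\gamma_*+\eta$.* Apply Lemma 2(a) with $\gamma=(\gamma_*+\eta/2)\wedge\frac12$ and with $\eta/2$ in place of $\eta$. It shows that $\kappa\chi\to0$ and $\chi/\sqrt N\to0$, uniformly over these states. Also, $2\ge\langle H\rangle\ge g(1)\,ED\ge(\eta/L)\,ED$.

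By Eq. (4), $x_i(t)\wedge Z_t\le C(y_i+\kappa n_i)$. Equation (5), Lemma 1(b) and $D\le S$ now give

$$\langle He^{-\lambda y}\rangle\le C\Big(\frac\chi{\sqrt N}+\frac{ED}\lambda+\frac{\kappa ES^2}N\Big)\le\frac{CL}{\eta\lambda}+o(1).$$

For $\lambda$ large in terms of $L$ and $\eta$, it follows that $\Xi\le-\omega/2$.

If moreover $g(L)\ge\gamma_*+2\eta$, then $F'(G)\,\omega\ge1/2$. When $\pi\ge1/2$, this follows from $F'(G)\ge e^{-\lambda m}=\Pi$. When $\pi<1/2$, the identity $\langle e^{\lambda(m-y)}\rangle=1$ gives $\langle(m-y)_+\rangle\le1/\lambda$. Then $G\ge L/2-1/\lambda\ge1$, so $F'(G)=1$. In both cases, $F'(G)\,\Xi\le-1/4$.

*Suppose instead that $g(L)<\gamma_*+\eta$.* At least half of the neurons have $y_i\le2$, so $\omega\le2e^{2\lambda}$. Since $\langle He^{-\lambda y}\rangle\le1+\chi/K$, we get $\Xi\le C\lambda\kappa\chi+o(1)$. Here $F'(G)\le e^{-\lambda\eta}$.

Average Eq. (16) over the $M$ avalanches and use Lemma 4:

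$$\frac14\,\mathbb P\big(g(L)\ge\gamma_*+2\eta\big)\le\frac CL+C\lambda e^{-\lambda\eta}+\frac{L+1}\Lambda+o(1).$$

Let $N\to\infty$, and then $\lambda\to\infty$. ∎

**Proof of the Theorem.** (i) Apply Lemma 5 with $2\eta=1/\log L$. Outside an event of probability $C/L+o(1)$, we have $g(L)\le\gamma_*+1/\log L$. Lemma 3(b) then gives

$$\langle y1_{y>L}\rangle\le C\langle Hy\rangle/\log L .$$

By Lemma 4, $\langle y1_{y>L}\rangle\to0$ in probability as $N\to\infty$ and then $L\to\infty$. Since $\langle y\rangle\le g(L)+\langle y1_{y>L}\rangle$, we get $\mathbb P(\langle y\rangle>\gamma_*+\eta)\to0$ for every $\eta>0$.

For the opposite bound, assume $\gamma_*>0$ and $0<\eta<\gamma_*/5$. Suppose $\langle y\rangle\le\gamma_*-4\eta$, and put $\gamma=\gamma_*-2\eta$ and $R=N^{1/2-\eta}$. Lemmas 3(a) and 1(b) give

$$c\le R^{1+2\gamma}q(R)\le2\chi R^{2\gamma-1}\le2\chi N^{-\alpha-\eta}\le\kappa\chi N^{-\eta/2}.\tag{17}$$

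By Lemma 4, such states have vanishing probability. Thus $\langle y\rangle\to\gamma_*$ in probability.

When $\langle y\rangle\le1$, every $y_i$ is at most $N$, so $0\le\langle x-y\rangle\le CL^2/N+C\langle y1_{y>L}\rangle$. Since $N\Gamma h=-\frac NK\langle x\rangle$, part (i) follows.

(ii) Let $\eta$ be small and $1\le r\le N^{1/2-\eta}$. With probability tending to one, $\langle y\rangle\le\gamma_*+\eta$. Lemma 3(a), with $\gamma=\gamma_*+3\eta$ and $R=r$, then gives

$$\mathbb P(Z^*\ge r)\ge cr^{-1-2\gamma_*-6\eta}.$$

The upper bound must also cover rare states. If $\gamma_*=0$, we use $q(r)\le1/r$, which holds because $Z_t$ is a supermartingale. If $\gamma_*>0$, then in every state

$$q(r)\le C_\eta\big(1+\langle Hy\rangle+\kappa\chi\big)\,r^{-1-2\gamma_*+10\eta}.$$

For $\langle y\rangle>\gamma_*-4\eta$, this is Lemma 2(b). Otherwise it follows from Eq. (17) and the second inequality of Lemma 3(a). The prefactor has bounded mean, by Lemma 4.

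Since $\eta$ is arbitrary, for every fixed $\varepsilon>0$,

$$\mathbb P(Z^*\ge r)=r^{-1-2\gamma_*+o(1)}\qquad(r\to\infty,\ r\le N^{1/2-\varepsilon}).\tag{18}$$

Lemma 1(c), with $r=\sqrt s$ or $r=t$ and arbitrarily small $\delta$, turns Eq. (18) into the stated tails of $S$ and $D$.

The same two facts show that, given $D>t$, we have $t^{1-\delta}\le Z^*<t^{1+\delta}$ with probability tending to one. Apply Lemma 1(c) again with $r=t^{1\pm3\delta}$, and let $\delta\to0$. This gives $D=t^{1+o(1)}$ and $S=t^{2+o(1)}$ in conditional probability.

(iii) The cutoff follows from Lemma 1(b), and $\kappa\mathbb ES\le C$ is part of Lemma 4. By Jensen's inequality,

$$\langle Hy\rangle\ge\Big\langle\frac{y^2}{1+y}\Big\rangle\ge\frac{\langle y\rangle^2}{1+\langle y\rangle}.$$

If $\gamma_*>0$, the mean of the right side stays bounded away from zero. Lemma 4 then gives $\kappa\mathbb ES\ge c$. ∎

Much larger threshold increments suppress avalanches altogether.

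**Proposition.** *In the slowly driven chain, let the initial $\log\theta_i$ be independent and uniform on a fixed interval above $\log I$. If $u\le1$ and $Nu\to\infty$, then $\mathbb P(S=1)\to1$, for any $M$.*

*Proof.* The phases $y_i/\kappa$ modulo 1 are unchanged by spikes and rotate rigidly during silence. Up to a common rotation, they are independent with a uniformly bounded density. The seed can excite only neurons with $y_i<1$, each with probability at most $1/K$. Their phases lie in an arc of length $1/\kappa\to0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest fraction of neurons in any such arc tends to zero in probability. ∎

## IV. Discussion

We have determined the field left by threshold adaptation in the slowly driven, fully connected network with no leak, fixed gain and a critical baseline. For $u=N^{-\beta}$ with $1<\beta\le3/2$,

$$N\Gamma h\to\beta-\tfrac32,\qquad\tau=3-\beta,\qquad\tau_d=5-2\beta.$$

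If $Nu$ tends to zero more slowly than any power of $N$, the residual is half a spike per step, and $(\tau,\tau_d)=(2,3)$. None of these exponents depends on the input, the gain or the depression parameters.

An infinite separation of time scales is therefore not sufficient for mean-field exponents on the complete graph. Within the range of the Theorem, one also needs $u\le N^{-3/2+o(1)}$. Two of the diagnostics used in Ref. [7] cannot detect the difference: $h\to0$ throughout, and $(\tau_d-1)/(\tau-1)=2$ always agrees with the size–duration exponent.

The dependence of exponents on a prescribed migration rate is known [10–12]. In sandpiles, it is also standard to constrain $\tau$ through the mean avalanche size [14]. Here the mean size is fixed by the noise of the adaptation rule, and the migration rate adjusts to meet it. This differs from the mechanism proposed in Ref. [15], where nonuniversal exponents come from mixing avalanches with different cutoffs. In our case, the rescaled field concentrates at a single value.

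The proof takes $\tau_\theta\to\infty$ before $N\to\infty$, and it keeps the tuning $A=1$. It does not cover leak, gain dynamics or sparse graphs, so it does not contradict the simulations of Refs. [7,9], which use finite recovery times and, in Ref. [7], $K=32$. On a sparse graph, we expect a small excess threshold to lower the branching ratio instead of removing a fixed number of spikes. Locating the crossover between the two behaviors as $K$ grows remains open.
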